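# Second-order minimax confidence bands from indirect data: linear estimators fail under fractional ill-posedness

Claude

*Autonomous unpublished manuscript*

**Summary.** A function on $\mathbb R^d$ of Hölder smoothness $\beta$ is observed in Gaussian white noise through an operator whose symbol has modulus $|\omega|^{-a}$. It is to be enclosed, on the unit cube, in a confidence band of fixed width. We assume $\beta>1/2$, $\beta\ne2,3,\dots$, and a confidence level above $1/2$. We find the first two terms of the least width attainable with linear estimators. If $a$ is an integer, no estimator improves either term. If $a$ is not an integer, as in planar tomography, an explicit nonlinear estimator improves the second term. There are then widths at which its coverage tends to one, while no linear band has limiting coverage above one half. For Lipschitz functions we determine the minimax second term exactly. The dichotomy comes from optimal recovery: the optimal kernel always has compact support, but for fractional $a$ the least favorable function has a power tail.

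*Mathematics Subject Classifications:* 62G15, 62C20, 60G70, 41A25

## 1 Introduction

Korostelev (1993) found the exact asymptotic minimax risk in supremum norm for a regression function of smoothness $\beta\le1$. Donoho (1994a) extended the result to all $\beta$ and explained it by optimal recovery. That explanation has three parts.

(a) The statistical problem behaves like a problem with deterministic noise, once the noise level $\varepsilon$ is multiplied by a factor $u$ of order $\sqrt{\log\varepsilon^{-1}}$.

(b) The deterministic problem supplies a kernel, and the resulting linear estimator is asymptotically minimax.

(c) It also supplies a least favorable function, whose translates span a hypercube as difficult as the whole class.

Donoho's motivation included fixed-width confidence bands. In Sect. 8.1 of his paper he proposed the same construction for deconvolution, and left its optimality open. Rates of convergence for that problem are now known (Lounici and Nickl 2011), as are bands built on particular linear estimators (Bissantz et al. 2007).

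We ask whether linear estimators give the shortest bands from indirect data. The leading term cannot settle this, since the error of a kernel estimator fluctuates only on the relative scale $1/\log\varepsilon^{-1}$ (Bickel and Rosenblatt 1973). Bands of asymptotically equal width can therefore have very different coverage. Under the assumptions in the Summary, we do three things.

(A) We show that the optimal recovery kernel has compact support, in every dimension and for every degree of ill-posedness $a\ge0$. The least favorable function has compact support exactly when $a$ is an integer.

(B) We compute the linear minimax width to second order, and show that it equals the minimax width to that order *if and only if $a$ is an integer*. For the Radon transform this means that the dimension is odd.

(C) For Lipschitz functions and fractional $a$, we compute the minimax second term. Its coefficient contains the additional quantity $d/(d+2a+1)$.

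The mechanism is as follows. A band is most likely to fail at a point where the bias is maximal, and a function can have such points at bounded spacing. Linear estimators pay for all of them. At any one of them, however, the competing explanation of the data differs from the truth by twice the least favorable function. If that function has a tail, the competing explanation is disturbed at the neighboring points of maximal bias. In the Lipschitz case it leaves the class altogether. A nonlinear estimator can detect this.

## 2 Preliminaries: optimal recovery from indirect data

Throughout, $d\ge1$, $a\ge0$, and
$$\beta>1/2,\qquad \beta\notin\{2,3,\dots\}.$$
Put $m=\lceil\beta\rceil-1$, $\alpha=\beta-m$, and
$$\gamma=\frac1{\beta+a+d/2},\qquad r=\beta\gamma,\qquad \nu=d+2a+m+1 .$$
With Euclidean norms on vectors and tensors, let
$$[f]=\sup_{x\ne y}\frac{|D^mf(x)-D^mf(y)|}{|x-y|^\alpha},\qquad \mathscr F(\beta,C)=\{f:[f]\le C\},\qquad\mathscr F=\mathscr F(\beta,1).$$

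We write $\Lambda=(-\Delta)^a$ and $\|k\|_s^2=(2\pi)^{-d}\int|\omega|^{2s}|\hat k(\omega)|^2d\omega$. The inhomogeneous Sobolev and Hölder–Zygmund spaces are $H^s$ and $\mathscr C^s$. A point as a subscript denotes translation: $k_t=k(\cdot-t)$. We fix a smooth probability density $\varphi$ of compact support and put $\varphi^s=s^{-d}\varphi(\cdot/s)$. Positive constants $c,A$ depend only on $d,a,\beta$ and may change from line to line.

Suppose that we see $f+z$, where $f\in\mathscr F(\beta,C)$ and an opponent chooses $z$ with $\|z\|_{-a}\le\varepsilon$. Let $E^*(\varepsilon)$ be the minimax error in recovering $f(0)$. For this problem and its renormalization, see Donoho and Low (1992) and Donoho (1994b). The maximal bias of a kernel $k\in H^a$ is
$$B(k)=\sup\{w(0)-\langle k,w\rangle:\ w\in C_c^\infty\cap\mathscr F\}.$$
By density, $|w(0)-\langle k,w\rangle|\le B(k)[w]$ for all $w\in H^\infty=\bigcap_sH^s$.

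### 2.1 The extremal pair

**Lemma 2.1** *There are radial functions $\psi\in H^a\cap\mathscr C^{\beta+2a}$ and $g\in\mathscr F$, and a number $\lambda>0$, such that*
$$g=\lambda\Lambda\psi,\qquad g(0)=1,\qquad B(\psi)=1-r,\qquad\|\psi\|_a\|g\|_{-a}=r. \tag{2.1}$$
*Moreover, $D^mg$ tends to zero at infinity.*

*Proof.* Minimize $B(k)+\frac12\|k\|_a^2$ over $H^a$. This functional is finite at any smooth, compactly supported kernel that reproduces polynomials of degree $m$. Since $[w]\le A\int|\omega|^\beta|\hat w|$, we have $|\hat k(\omega)-1|\le AB(k)|\omega|^\beta$ almost everywhere, so the functional is coercive. It is also strictly convex and lower semicontinuous. Hence it has a unique minimizer $\psi$, which is radial. As $B(0)=\infty$, we have $\psi\ne0$.

Put $g=\Lambda\psi\in H^{-a}$. Varying $\psi$ in a direction $v\in C_c^\infty$ gives
$$|\langle v,g\rangle|\le\sup\{\langle v,w\rangle:w\in C_c^\infty\cap\mathscr F\}.$$
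Take for $v$ a mollified difference of $m$-th derivatives of point masses. This gives $[g*\varphi^s]\le1$ for all $s$, so $g\in\mathscr F$. The functions $g*\varphi^s$ belong to $H^\infty$, and their $m$-th derivatives converge uniformly to $D^mg$. Thus $D^mg$ vanishes at infinity. From $\psi\in L^2$ and $\Lambda\psi\in\mathscr F$, the Littlewood–Paley decomposition gives $\psi\in\mathscr C^{\beta+2a}$.

Testing the bias on $g*\varphi^s$ and letting $s\to0$ gives $B(\psi)\ge g(0)-\|\psi\|_a^2$. Varying $\psi$ toward a smooth kernel $k$ gives $B(\psi)\le B(k)+\langle k-\psi,g\rangle$. Let $k$ reproduce polynomials of degree $m$ and let its bandwidth tend to zero. We obtain
$$B(\psi)=g(0)-\|\psi\|_a^2 .$$

Finally, optimality among the dilates $s^{-d}\psi(\cdot/s)$ gives $\beta B(\psi)=(a+d/2)\|\psi\|_a^2$, so $\|\psi\|_a^2=rg(0)$. Replace $\psi$ by $s^{-d}\psi(\cdot/s)$ and $g$ by $s^\beta g(\cdot/s)$, with $s$ chosen to make $g(0)=1$. ∎

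### 2.2 A representation of the bias

If $\beta$ is not an integer, let $Z$ be the set of triples $z=(x,y,e)$, where $x\ne y$ and $e$ is a symmetric $m$-tensor of norm one. Put
$$\ell_z(f)=\langle e,D^mf(x)-D^mf(y)\rangle/|x-y|^\alpha .$$
If $\beta=1$, let $Z=\mathbb R^d$, write $z=x=y$, and put
$$\ell_z(f)=-\operatorname{sgn}q(|x|)\,\frac{x}{|x|}\cdot\nabla f(x),\qquad q(s)=\frac1{|S^{d-1}|}-\int_0^s\psi(\tau)\tau^{d-1}d\tau .$$
In either case we call $x,y$ the *endpoints* of $z$, and $|\ell_z(f)|\le[f]$.

**Lemma 2.2** *There is an orthogonally invariant measure $\Pi$ on $Z$, of mass $1-r$, such that*
$$w(0)-\langle\psi,w\rangle=\int\ell_z(w)\,\Pi(dz) \tag{2.2}$$
*for all compactly supported $w$ with $[w]<\infty$. We have $\ell_z(g)=1$ for $\Pi$-almost every $z$. If $\beta=1$, then $\Pi(dx)=|q(|x|)|\,|x|^{1-d}dx$.*

*Proof.* First let $w\in C_c^\infty$. If $\alpha<1$, the function $z\mapsto\ell_z(w)$ lies in $C_0(Z)$ and has supremum norm $[w]$. The Hahn–Banach and Riesz theorems give a representing measure of total variation $B(\psi)$. Make it positive by the substitution $e\mapsto-e$, and average over the orthogonal group. If $\beta=1$, integration by parts along rays gives (2.2), and radial test functions show that the mass of $\Pi$ is $B(\psi)$.

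The identity extends to $H^\infty$ by density. By mollification and bounded convergence it then extends to the stated $w$, and to $g$. For $g$ it reads $\int\ell_z(g)\,d\Pi=1-r=\Pi(Z)$, which forces $\ell_z(g)=1$ almost everywhere. ∎

### 2.3 Compact kernels and power tails

**Proposition 2.3** *The endpoints of $\Pi$-almost every $z$ lie in a fixed ball. In particular, $\psi$ has compact support.*

The proof is in the Appendix. For $a=0$ and $d=1$, compact support is due to Leonov (1997).

It follows that (2.2) holds whenever $[w]<\infty$, and that $\int\psi=1$. Away from the origin, the kernel of $\Lambda$ is a nonzero multiple of $|x|^{-d-2a}/\Gamma(-a)$. Thus $g$ is smooth outside the support of $\psi$, and for each $j\ge0$,
$$D^jg(x)=c_aD^j|x|^{-d-2a}+O(|x|^{-d-2a-j-1}),\qquad|x|\to\infty. \tag{2.3}$$
Here $c_a\ne0$ if $a$ is not an integer. If $a$ is an integer, $g$ has compact support. In both cases $g$ is integrable.

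At $C=1$ and $\varepsilon=\|g\|_{-a}$, the kernel $\psi$ has worst-case error $1$, by (2.1). No rule does better, since $g$ and $-g$ can produce the same data. Renormalization gives
$$E^*(\varepsilon)=C^{1-r}(\varepsilon/\|g\|_{-a})^r .$$

### 2.4 The deficit

For $f\in\mathscr F$, measure how far the bias at $t$ falls short of its maximum by
$$D_f(t)=\frac{1-r-f(t)+\langle\psi_t,f\rangle}{r}=\frac1r\int\{1-\ell_z(f(t+\cdot))\}\,\Pi(dz)\ \ge0. \tag{2.4}$$
Put $b=1$ if $\beta\le1$, and $b=2$ if $\beta>1$.

**Lemma 2.4** *There is $c_0\in(0,1)$ such that, for $f\in\mathscr F$ and $|s-t|\le c_0$,*
$$D_f(s)+D_f(t)\ge c|s-t|^b,\qquad\|\psi_s-\psi_t\|_a^2\le A|s-t|^b .$$

*Proof.* The second bound holds because a compactly supported member of $\mathscr C^{\beta+2a}$ belongs to $H^{a+b/2}$. For the first, put $w=t-s$.

Suppose that $\beta>1$, and write $v=x-y$. Apply the Hölder condition to the pairs $(s+x,t+y)$ and $(t+x,s+y)$. This gives
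$$2-\ell_z(f(s+\cdot))-\ell_z(f(t+\cdot))\ge|v|^{-\alpha}\big(2|v|^\alpha-|v+w|^\alpha-|v-w|^\alpha\big).$$
As $\alpha<1$, the right side is at least $c|w|^2$ when $w$ is small and $v$ lies in a fixed annulus and in a narrow cone about $w$. By invariance, the annulus can be chosen so that these $z$ have $\Pi$-measure bounded below, whatever the direction of $w$. The left side is nonnegative for all other $z$.

Suppose that $\beta\le1$. Kantorovich duality (Villani 2003, Chap. 1) gives a transport plan $\pi$ from $\delta_0+\psi_-$ to $\psi_+$ with $\int|x-y|^\beta d\pi=1-r$. We may take it orthogonally invariant. Then
$$rD_f(s)=\int\{|x-y|^\beta-f(s+x)+f(s+y)\}\,d\pi .$$
The integrand is nonnegative, and the set $\{x=0,\ y\neq0\}$ has mass one. By symmetry assume $f(t)\ge f(s)$. At $x=0$ the integrand is then at least $|y|^\beta-|y-w|^\beta$. This is at least $c|w|$ for $y$ in a fixed annulus and a narrow cone about $w$. ∎

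## 3 Confidence bands in supremum norm

We now observe
$$Y=f+\varepsilon\xi\quad\text{on }\mathbb R^d, \tag{3.1}$$
where $\xi$ is a centered Gaussian generalized field with $\operatorname{Var}\langle k,\xi\rangle=\|k\|_a^2$. This is the inverted form of observing $f$ in white noise through a filter of modulus $|\omega|^{-a}$. Section 6 treats integrable convolution kernels and tomography.

Fix $C>0$ and a level $p\in(1/2,1)$. Let $\delta_*(\varepsilon)$ be the infimum of those $\delta$ for which some estimator, possibly randomized, satisfies
$$P_f\Big\{\sup_{t\in[0,1]^d}|\hat f(t)-f(t)|\le\delta\Big\}\ge p\quad\text{for all integrable }f\in\mathscr F(\beta,C).$$
Define $\delta_L(\varepsilon)$ in the same way, using only *linear* estimators. By these we mean that each $\hat f(t)$ is a constant plus $\langle k,Y\rangle$, where the constant and $k\in H^a$ depend arbitrarily on $t$ and $\varepsilon$.

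We express the two half-widths as pseudo-noise levels,
$$\delta_*=E^*(\varepsilon u_*),\qquad\delta_L=E^*(\varepsilon u_L),$$
and put
$$N=2d\gamma\log\varepsilon^{-1},\qquad N_\kappa=N-(1+d\gamma+\kappa)\log N .$$
All limits are as $\varepsilon\to0$, with $d,a,\beta,C,p$ fixed. Recall that $\beta>1/2$, $\beta\ne2,3,\dots$, and $p>1/2$.

**Theorem A.** *For every $a\ge0$,*
$$u_L^2=N_0+O(1).$$
*This is attained by a dilate of the optimal recovery kernel $\psi$.*

**Theorem B.** *If $a$ is an integer, then $u_*^2=N_0+O(1)$. If $a$ is not an integer, there is $\kappa_0=\kappa_0(d,a,\beta)>0$ such that*
$$N_{d/\nu}-O(1)\le u_*^2\le N_{\kappa_0}+O(1).$$
*In the latter case, at the half-width $E^*(\varepsilon\sqrt{N_{\kappa_0/2}})$, some band has worst-case coverage tending to one, while every linear band has worst-case coverage at most $\frac12+o(1)$.*

**Theorem C.** *If $\beta=1$ and $a$ is not an integer, then*
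$$u_*^2=N-\Big(1+d\gamma+\frac d{d+2a+1}\Big)\log N+O(\log\log N).$$

In particular, $\delta_*\sim\delta_L\sim E^*(\varepsilon\sqrt N)$, so optimal recovery always gives the right leading constant. In the setting of Theorem C,
$$1-\frac{\delta_*}{\delta_L}\sim\frac{rd}{2(d+2a+1)}\,\frac{\log N}N .$$
This is of larger order than the change in $\delta_L$ produced by any fixed change of $p$.

### 3.1 Renormalization

Given $u$, put $\delta=E^*(\varepsilon u)$ and $h=(\delta/C)^{1/\beta}$, and replace $Y$ by $Y(h\,\cdot)/\delta$. The class becomes $\mathscr F$ and the half-width becomes $1$. The noise level and the side of the cube become
$$\sigma=\|g\|_{-a}/u,\qquad T=h^{-1}=(C\|g\|_{-a}/\varepsilon u)^{\gamma}.$$
Let $\bar\Phi$ be the standard normal tail. If $u^2=N_\kappa+x$ with $x=o(N)$, then
$$T^du^{-\kappa}\bar\Phi(u)\asymp e^{-x/2}. \tag{3.2}$$
In Sects. 4 and 5 we work in these units, with $u$ large and $T\ge u$. An estimator *misses* if its error exceeds $1$ somewhere on $[0,T]^d$.

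## 4 Upper bounds via optimal recovery

All our estimators have the form
$$\hat f(t)=\langle\psi_t,Y\rangle+r\,\theta(t,Y)/u^2,\qquad|\theta|\le\log u,\qquad\theta(t,-Y)=-\theta(t,Y). \tag{4.1}$$
Put $X(t)=-\langle\psi_t,\xi\rangle/\|\psi\|_a$, a stationary field of unit variance. By (2.1) and (2.4),
$$f(t)-\hat f(t)>1\iff X(t)>u(1+D_f(t))+\theta(t,Y)/u. \tag{4.2}$$
Since $\hat f$ is odd in $Y$ and $\mathscr F$ is symmetric, it suffices to bound misses of this sign.

Divide $\mathbb R^d$ into congruent cubes of diameter $c_0$, called *cells*. We use Dudley's entropy bound and Borell's inequality freely (Adler and Taylor 2007, Theorems 1.3.3 and 2.1.1).

### 4.1 The kernel estimator

**Lemma 4.1** *For every cell $Q$, every $f\in\mathscr F$ and every constant $|\vartheta|\le\log u$,*
$$P\{X(t)>u(1+D_f(t))+\vartheta/u\text{ for some }t\in Q\}\le Ae^{-\vartheta}\bar\Phi(u).$$

*Proof.* Let $\tau$ minimize $D_f$ on $Q$. By Lemma 2.4, $D_f(t)\ge c|t-\tau|^b$ on $Q$. Cover $Q$ by cubes of side $u^{-2/b}$, indexed by $n\in\mathbb Z^d$ starting from $\tau$. On cube $n$ the threshold is at least
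$$v=u+(\vartheta+c|n|^b-A)/u,$$
and $v\asymp u$.

On that cube, regress $X$ on its value $X_0$ at the center. The regression coefficients lie in $[0,1]$. Let $S\ge0$ be the supremum of the residual, which is independent of $X_0$. By Lemma 2.4, $uS$ has bounded mean and uniformly subgaussian tails.

An exceedance requires $X_0+S>v$ or $S>v$. The normal hazard rate is at most $2v$ on $(-\infty,v]$, so the probability of an exceedance is at most
$$3E\bar\Phi(v-S)\le3\bar\Phi(v)Ee^{2vS}\le Ae^{-\vartheta-c|n|^b}\bar\Phi(u).$$
Now sum over $n$. ∎

Summing over cells gives the first bound.

**Proposition 4.2** *With $\theta=0$, the estimator (4.1) misses with probability at most $AT^d\bar\Phi(u)$, uniformly over $\mathscr F$.*

### 4.2 The data at a miss

Call $t$ *critical* if $X(t)>u(1+D_f(t))-(\log u)/u$. A miss as in (4.2) can occur only at a critical point. There the data resemble $f-g_t$, the midpoint between $f$ and its competitor $f-2g_t$.

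**Lemma 4.3** *Let $Q$ be a cell, and let $k\in C_c^\infty$ satisfy $\|\nabla k\|_a\le u\|k\|_a$. Outside an event of probability $Au^{-1}\bar\Phi(u)$, every critical $t\in Q$ satisfies*
$$D_f(t)\le A_1\frac{\log u}{u^2},\qquad\sup_{|x-t|\le u}|\langle k_x,Y-f+g_t\rangle|\le A_1\|k\|_a\frac{\sqrt{\log u}}u, \tag{4.3}$$
*where $A_1$ depends only on $d,a,\beta$.*

*Proof.* Take a grid of mesh $u^{-8}$ in $Q$. Except with probability $O(e^{-u^4})$, we have $|X(t)-X(s)|\le1/u$ whenever $s$ is the grid point nearest to $t$. A critical $t$ then forces $X(s)>u-(1+\log u)/u$. This event has probability at most $Au\bar\Phi(u)$.

Put $M=8d+2$. We have $P\{X(s)>u+M(\log u)/u\}\le u^{-M}\bar\Phi(u)$.

By (2.1), the field $\xi^\perp=\sigma\xi+X(s)g_s/u$ is independent of $X(s)$, and its covariance is dominated by that of $\sigma\xi$. Hence, for $A$ large, the supremum of $|\langle k_x,\xi^\perp\rangle|$ over $|x-s|\le2u$ exceeds $A\|k\|_a\sqrt{\log u}/u$ with conditional probability at most $u^{-M}$.

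Summed over the $O(u^{8d})$ grid points, the exceptional events have probability $O(u^{-1}\bar\Phi(u))$. Outside them, $X(t)=u+O((\log u)/u)$, which gives the first bound. For the second, write
$$Y-f+g_t=\xi^\perp+(1-X(s)/u)g_s+(g_t-g_s).$$
The last two terms have $\|\cdot\|_{-a}$-norm $O(u^{-2}\log u)$. ∎

Call a point *live* if it satisfies the first inequality of (4.3), and a cell live if it contains a live point. These notions depend only on $f$ and $u$.

### 4.3 A correction for Lipschitz functions

**Proposition 4.4** *Let $\beta=1$ and $a\notin\mathbb Z$. Some estimator (4.1) misses with probability at most*
$$AT^d\big(\sqrt{\log u}/u\big)^{d/\nu}\bar\Phi(u),$$
*uniformly over $\mathscr F$.*

*Proof.* The function $q$ is positive on some interval $[0,2s_0]$. For each of the $2d$ signed coordinate vectors $e$, let $\varphi^{(e)}$ be a smooth probability density, radial about $-s_0e$ and supported within $s_0/2$ of that point. Define
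$$\omega_e(y)=-\int\varphi^{(e)}(x)\frac x{|x|}\cdot\nabla y(x)\,dx .$$
After integration by parts, this is the pairing of $y$ with a fixed smooth kernel. For $f\in\mathscr F$, Lemma 2.2 and (2.4) give
$$|\omega_e(f(x+\cdot))|\le1,\qquad\omega_e(f(x+\cdot))\ge1-AD_f(x). \tag{4.4}$$
On an affine function with gradient $v$, the value of $\omega_e$ is a fixed positive multiple of $e\cdot v$. By (2.3), there is therefore a constant $R_2$ such that
$$\min_e\omega_e(g_t(x+\cdot))\le-c_1|x-t|^{-\nu}\qquad\text{for }|x-t|\ge R_2. \tag{4.5}$$

Let $\eta=A_2\sqrt{\log u}/u$, with $A_2$ so large that $\eta$ exceeds the second bound in (4.3) for each of the $2d$ kernels. Define $R$ by $c_1R^{-\nu}=2\eta$. Say that $y$ *passes at $t$* if
$$|\omega_e(y(x+\cdot))|\le1+\eta\quad\text{for all }e\text{ and all }|x-t|\le R .$$
Set
$$\theta(t,Y)=\big(1\{Y+g_t\text{ passes at }t\}-1\{Y-g_t\text{ passes at }t\}\big)\log u .$$

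Fix a cell $Q$ and discard the exceptional events of Lemma 4.3. If $Q$ is not live, it has no critical point. At a critical point $t$, the field $Y+g_t$ passes, by (4.3) and (4.4). Hence $\theta\ge0$, and a live cell contributes at most $A\bar\Phi(u)$, by Lemma 4.1.

Call $Q$ *crowded* if some live point $x$ lies at distance between $R_2$ and $R-1$ from it. In that case (4.3)–(4.5) give, for critical $t\in Q$ and a suitable $e$,
$$\omega_e((Y-g_t)(x+\cdot))\ge\omega_e((f-2g_t)(x+\cdot))-\eta\ge1-AD_f(x)+3\eta>1+\eta .$$
So $\theta=\log u$, and a crowded cell contributes at most $Au^{-1}\bar\Phi(u)$.

Any ball of radius $R/3$ meets only boundedly many live cells that are not crowded. The total is therefore at most $AT^d(R^{-d}+u^{-1})\bar\Phi(u)$. Since $d<\nu$, this is the assertion. ∎

### 4.4 A correction for nonintegral smoothness

Now the competitor need not leave the class. We use a weaker fact: subtracting different translates of $2g$ rarely produces maximal bias in the same cell.

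**Proposition 4.5** *Let $\beta\notin\mathbb Z$ and $a\notin\mathbb Z$, and put $\kappa_0=\alpha\gamma/(4\nu+4)$. Some estimator (4.1) misses with probability at most $AT^du^{-\kappa_0}\bar\Phi(u)$, uniformly over $\mathscr F$.*

*Proof. Step 1: functionals that see the tail.* On homogeneous polynomials of degree $m+1$, consider the orthogonally invariant seminorm
$$\|P\|_\Pi=\Big(\int\ell_z(P)^2\,d\Pi\Big)^{1/2}.$$
Let $P^x$ be the term of degree $m+1$ in the Taylor expansion of $c_a|\cdot|^{-d-2a}$ at $x\ne0$. Invariance and homogeneity give
$$\|P^x\|_\Pi=c_2|x|^{-\nu}. \tag{4.6}$$

We claim that $c_2>0$. Otherwise, take $(x_0,y_0,e)$ in the support of $\Pi$. The nonzero homogeneous differential operator $\langle e,D^m\rangle\,(x_0-y_0)\cdot\nabla$ would annihilate $|x|^{-d-2a}$ off the origin. Its symbol times $|\omega|^{2a}$ would then be a polynomial. Restricting to a line through the origin on which the symbol is not identically zero, we would get $a\in\mathbb Z$.

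Because this space of polynomials has finite dimension, we can choose finitely many functionals $\omega_i$ such that
$$\|P\|_\Pi\le A\max_i|\omega_i(P)|, \tag{4.7}$$
each being the $\Pi$-average of $\ell_z$ over a compact subset of $Z$ of positive measure. For a cell $Q$ and a $C^m$ function $y$, put
$$S_{Q,i}(y)=\max_{x\in Q}\omega_i(y(x+\cdot))-1 .$$
This is a Lipschitz function of $D^my$ in the uniform norm on a bounded neighborhood of $Q$. For $f\in\mathscr F$, (2.4) gives $-A\min_QD_f\le S_{Q,i}(f)\le0$.

*Step 2: the estimator.* Put
$$\eta=u^{-\alpha\gamma/2},\qquad R=\eta^{-1/(\nu+1)},\qquad\bar f=Y*\varphi^s\ \text{ with }s=u^{-\gamma}.$$
Group the cells into cubical blocks of side comparable to $R$. Say that $y$ *$\eta$-marks* $Q$ if $\max_i|S_{Q,i}(y)|\le\eta$, or if the same holds for $-y$. Let $n(y)$ be one plus the number of cells in the block of $t$ which $y$ $\eta$-marks. Set
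$$\theta(t,Y)=\tfrac12\log\frac{n(\bar f+g_t)}{n(\bar f-g_t)} .$$
This satisfies (4.1) for large $u$.

Apply Lemma 4.3 to the $m$-th derivatives of the mollifier. Their $\|\cdot\|_a$-norms are $O(s^{-m-a-d/2})=O(us^\alpha)$. Mollification changes $D^m(f-g_t)$ by $O(s^\alpha)$. So, outside the exceptional events, every critical $t$ satisfies
$$D^m(\bar f-f+g_t)=O(s^\alpha\sqrt{\log u})=o(\eta)$$
within distance $u$ of $t$.

Fix a block, and suppose that it contains $L\ge1$ live cells. For a cell $Q$ of the block, let $n_Q$ be one plus the number of cells of the block that are $2\eta$-marked by $f-2g_t$ for some $t\in Q$. At a critical $t\in Q$ we then have
$$n(\bar f+g_t)\ge L,\qquad n(\bar f-g_t)\le n_Q .$$
By Lemma 4.1 and the Cauchy–Schwarz inequality, the block contributes at most
$$A\bar\Phi(u)\sum_{Q\text{ live}}\sqrt{n_Q/L}\ \le\ A\bar\Phi(u)\Big(\sum_Qn_Q\Big)^{1/2}. \tag{4.8}$$

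*Step 3: counting.* Fix a cell $Q'$ of the block, with center $x$. The functionals $\omega_i$ annihilate polynomials of degree $m$. So (2.3) gives, for large $|x-t|$,
$$S_{Q',i}(\pm(f-2g_t))=S_{Q',i}(\pm f)\mp2\omega_i(P^{x-t})+O(|x-t|^{-\nu-1}).$$
Suppose that $f-2g_t$ and $f-2g_{t'}$ both $2\eta$-mark $Q'$, with the same sign, where $t,t'$ lie in the block. Let $\rho=|x-t|\le\rho'=|x-t'|$. By (4.6) and (4.7),
$$c_2(\rho^{-\nu}-\rho'^{-\nu})\le\|P^{x-t}-P^{x-t'}\|_\Pi\le A(\eta+\rho^{-\nu-1})\le A\rho^{-\nu-1}.$$
If $\rho$ exceeds a suitable constant, this implies $\rho'\le\rho+A$.

Thus all $t$ for which $Q'$ is marked lie in a ball of bounded radius or in one of two spherical shells of bounded thickness. These sets meet $O(R^{d-1})$ cells. Summing over $Q'$ gives $\sum_Qn_Q\le AR^{2d-1}$.

Insert this in (4.8), sum over blocks, and add the exceptional events. The result is $AT^d(R^{-1/2}+u^{-1})\bar\Phi(u)$, and $R^{-1/2}=u^{-\kappa_0}$. ∎

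## 5 Lower bounds via hypercubes

### 5.1 Cubical subproblems with overlapping tails

Put $R_0=(2\|D^mg\|_\infty+2)^{1/\alpha}$. By (2.3), we can fix $R_1$ with the following two properties. The ball of radius $R_1$ contains the support of $\psi$. Also,
$$|D^mg(x)-D^mg(y)|\le\tfrac12|x-y|^\alpha\quad\text{if }|x-y|\le R_0\text{ and }\max(|x|,|y|)>R_1. \tag{5.1}$$

Let $t_j$ enumerate $R\mathbb Z^d\cap[0,T]^d$, and write $g_j=g_{t_j}$. Call the ball of radius $R_1$ about $t_j$ *core $j$*. Let $\chi_j$ be the translate to $t_j$ of a fixed smooth cutoff, equal to one on the core and supported in the concentric ball of radius $2R_1$.

**Lemma 5.1** *Let $\phi_j=g_j-\sum_{i\ne j}v_{ij}$, where $v_{ij}$ is supported within $2R_1$ of $t_i$ and*
$$\|v_{ij}\|_{C^{m+1}}\le A|t_i-t_j|^{-d-2a}.$$
*If $a\in\mathbb Z$, take $v_{ij}=0$. Let $J$ be a set of indices such that, for distinct $i,j\in J$, the function $\phi_j$ is a polynomial of degree at most $m$ on core $i$. If $R$ exceeds a constant, then $f=\sum_{j\in J}s_j\phi_j$ is an integrable member of $\mathscr F$ for all signs $s_j$.*

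*Proof.* Given $x$, let $t_i$ be a nearest site, and put $s_i=0$ if $i\notin J$. Within distance $R/4$ of $x$, we have $f=s_ig_i+v$ with $\|v\|_{C^{m+1}}\le AR^{-d-2a}$. This uses summability of the tails if $a\notin\mathbb Z$, and their absence otherwise.

Hence $|D^mf|\le\|D^mg\|_\infty+1$, and the Hölder condition holds for $|x-y|\ge R_0$. Consider a shorter pair. If $i\in J$ and both points lie in core $i$, then $D^mv$ takes the same value at both. In every other case, $s_ig_i$ contributes at most $1/2$ to the Hölder quotient, by (5.1), and $v$ contributes $O(R^{-d-2a})$. ∎

### 5.2 Many nearly independent exceedances

**Lemma 5.2** *Let $X_j$, $j\in J$, be jointly Gaussian and standard. Suppose that their correlations are at most $1/2$ in absolute value, and are uniformly $o(u^{-2})$ for $|t_i-t_j|\ge u^3$. Let $s_j$ be independent random signs, independent of the $X_j$. Fix $\eta>0$, let $u_j=u+O(1/u)$ uniformly in $j$, and put*
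$$E_j=\{|s_jX_j-u_j|\le\eta/u\}.$$
*If $u\to\infty$ and $|J|\bar\Phi(u)\to\infty$, then, uniformly over events $G$,*
$$P(G)\le\max_jP(G\mid E_j)+o(1).$$

*Proof.* We have $P(E_j)\asymp\bar\Phi(u)$. For sites at distance at least $u^3$, the bivariate normal density gives $P(E_i\cap E_j)=(1+o(1))P(E_i)P(E_j)$. Each site has $O(u^{3d})$ closer neighbors, and for those
$$P(E_i\cap E_j)\le\bar\Phi\big(2(u-1)/\sqrt3\big)=o(u^{-3d}\bar\Phi(u)).$$
So $S=\sum_j1_{E_j}$ satisfies $S/ES\to1$ in $L^2$. It follows that $P(G)=E(1_GS)/ES+o(1)$, which proves the claim. ∎

### 5.3 Arbitrary estimators

**Proposition 5.3** *Let $\kappa=0$ if $a\in\mathbb Z$, and $\kappa=d/\nu$ otherwise. If $u\to\infty$ and $T^du^{-\kappa}\bar\Phi(u)\to\infty$, every band of half-width less than $1$ has worst-case coverage at most $\frac12+o(1)$.*

*Proof.* Let $J$ consist of all the sites. If $a\in\mathbb Z$, take $R$ to be a large constant and $\phi_j=g_j$.

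Otherwise take $R=u^{1/\nu}$. To define $v_{ij}$, subtract from $g_j$ its Taylor polynomial of degree $m$ at $t_i$, and multiply by $\chi_i$. Then cancel all moments of order at most $\lceil a\rceil$ by adding a linear combination of fixed smooth functions supported in $R_1<|x-t_i|<2R_1$. By (2.3),
$$\|v_{ij}\|_{C^{m+1}}\le A|t_i-t_j|^{-\nu}.$$
Lemma 5.1 applies, and $\phi_j(t_j)=1$.

Translate $v_{ij}$ to the origin. Because of the vanishing moments, $|\omega|^{-a}\hat v_{ij}(\omega)$ then has $H^1$-norm at most $A|t_i-t_j|^{-\nu}$. One integration by parts in $\omega$ gives
$$|\langle v_{ki},v_{lj}\rangle_{-a}|\le A|t_k-t_i|^{-\nu}|t_l-t_j|^{-\nu}(1+|t_k-t_l|)^{-1}. \tag{5.2}$$

The key point is that $\langle g_j,v\rangle_{-a}=\lambda\langle\psi_{t_j},v\rangle$, which vanishes when $v$ is supported off core $j$. The corrections are therefore orthogonal to $g_j$, and their cost is quadratic:
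$$\|\phi_j\|_{-a}^2=\|g\|_{-a}^2+O(R^{-2\nu})=\|g\|_{-a}^2+O(u^{-2}).$$
The same identity, together with (2.3), (5.2) and $\nu>d+1$, gives
$$|\langle\phi_i,\phi_j\rangle_{-a}|\le A/|t_i-t_j| .$$

Let $f=\sum s_j\phi_j$ with independent random signs. Put $u_j=\|\phi_j\|_{-a}/\sigma=u+O(1/u)$. Let $-X_j$ be the standardized coordinate of the noise along $\phi_j$ in the Cameron–Martin inner product $\langle\cdot,\cdot\rangle_{-a}$. The hypotheses of Lemma 5.2 hold.

The log likelihood ratio for reversing $s_j$ is $2u_j(s_jX_j-u_j)$. So $E_j$ says that its absolute value is at most $2\eta u_j/u$. This event is determined by $Y$ and the other signs. On it, each value of $s_j$ has conditional probability at most $e^{3\eta}/2$.

The two corresponding functions differ by $2$ at $t_j$, so the band contains at most one of them. By Lemma 5.2, its coverage under the prior is at most $e^{3\eta}/2+o(1)$. Let $\eta\to0$. ∎

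### 5.4 Linear estimators

Against a linear estimator we can keep the spacing bounded. The tails need only be correct *on average*.

**Proposition 5.4** *If $u\to\infty$ and $T^d\bar\Phi(u)\to\infty$, every linear band of half-width less than $1$ has worst-case coverage at most $\frac12+o(1)$.*

*Proof.* Take $R$ to be a large constant, and let $L_j$ be the linear part of $\hat f(t_j)$. With independent random signs $\tau_i$, put
$$\phi_j=g_j\Big(1-\sum_{i\ne j}\tau_i\chi_i\Big).$$
The variable $L_j(g_j-\phi_j)$ is symmetric and independent of $\tau_j$. So we can fix the $\tau_i$ in such a way that
$$J=\{j:\ \tau_j=1,\ L_j(\phi_j)\le L_j(g_j)\}$$
contains at least a quarter of the sites.

For distinct $i,j\in J$, the function $\phi_j$ vanishes on core $i$. By Lemma 5.1, $f=\sum_Js_j\phi_j$ belongs to $\mathscr F$, and $f(t_j)=s_j$. Give the $s_j$ independent uniform signs. Coverage requires $s_j\hat f(t_j)>0$ for every $j\in J$.

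Put $X_j=X(t_j)$. The field $\sigma\xi+X_jg_j/u$ is independent of $X_j$. Hence, for a variable $U_j$ independent of $(s_j,X_j)$,
$$s_j\hat f(t_j)=L_j(\phi_j)-\frac{s_jX_j}uL_j(g_j)+s_jU_j\le L_j(g_j)\Big(1-\frac{s_jX_j}u\Big)+s_jU_j .$$
Given $s_jX_j$, the variable $s_jU_j$ is symmetric.

If $L_j(g_j)<0$ for some $j\in J$, the coverage is therefore at most $\frac12+\bar\Phi(u)$. Otherwise, for every $j$, the conditional coverage given any value $s_jX_j>u$ is at most $\frac12$. The correlations of the $X_j$ are $O(|t_i-t_j|^{-d-2a})$, by (2.3). Apply Lemma 5.2 with $\eta=1$ and $u_j=u+2/u$. ∎

### 5.5 Proofs of Theorems A, B and C

By (3.2), a bound $AT^du^{-\kappa}\bar\Phi(u)$ on the probability of a miss gives a band of level $p$ at $u^2=N_\kappa+x$, for a sufficiently large constant $x$. Conversely, Propositions 5.3 and 5.4 exclude level $p>1/2$ at $u^2=N_\kappa+x$ whenever $x\to-\infty$, for their respective values of $\kappa$ and classes of estimators.

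Propositions 4.2 and 5.4 thus prove Theorem A. Propositions 4.2 and 5.3 prove Theorem B for integral $a$.

Propositions 4.4 and 5.3 prove Theorem C, since the power of $\log u$ in the former changes $u^2$ by $O(\log\log N)$.

For fractional $a$, the bounds of Theorem B follow from Propositions 4.5 and 5.3 when $\beta\ne1$. When $\beta=1$, use Proposition 4.4 in place of 4.5, with any $\kappa_0\in(0,d/\nu)$. The last assertion of Theorem B follows from these upper bounds and Proposition 5.4, applied at $u^2=N_{\kappa_0/2}+1$. ∎

## 6 Generalizations

### 6.1 Convolution kernels

**Theorem D.** *Let $a>0$, and let $K$ be integrable. Suppose that $\hat K$ has no zeros and that, for some $\rho>0$,*
$$|\hat K(\omega)|=|\omega|^{-a}(1+O(|\omega|^{-\rho})),\qquad|\omega|\to\infty .$$
*Then Theorems A, B and C hold, under their stated assumptions, for the observations $(K*f)(t)\,dt+\varepsilon W(dt)$, $t\in\mathbb R^d$.*

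*Proof.* Invert the convolution and renormalize as in Sect. 3.1. In the relevant range of $u$, every positive power of $h$ is $o(u^{-2})$. The noise has spectral density $S_h(\omega)=h^{2a}|\hat K(\omega/h)|^{-2}$. It satisfies $S_h\ge c|\omega|^{2a}$ everywhere, and
$$S_h=|\omega|^{2a}(1+O(h^{\rho/2}))\ \text{ for }|\omega|\ge\sqrt h,\qquad S_h\le Ah^a\ \text{ for }|\omega|\le\sqrt h .$$
Constants may now depend on $K$.

For the lower bounds, note that $|\omega|^{-a}$ times the Fourier transform is uniformly bounded near zero, both for the $g_j$ and for the $\phi_j$ of Sect. 5.3. Their Cameron–Martin inner products therefore change by $O(h^c)$. Define the $X_j$ by the new inner product. The correlations change by $o(u^{-2})$ and the signal-to-noise ratios by $o(1/u)$, so the proofs of Propositions 5.3 and 5.4 still apply.

For the kernel estimator, the variance of $X$ becomes $1+O(h^c)$, and its increments obey the same bound as before. So Proposition 4.2 holds.

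For the nonlinear estimators, add independent noise to raise the spectral density to
$$(1+h^c)|\omega|^{2a}+Ah^a1\{|\omega|\le1\}.$$
The data now have the form (3.1), with noise level $\sigma(1+O(h^c))$ and with signal $f+\zeta$. Here $\zeta$ is an independent band-limited field. With probability tending to one, its $C^{m+1}$-norm on $[-3T,3T]^d$ is at most $h^{a/3}$. The estimators use only data within distance $u$ of $[0,T]^d$, so we may cut $\zeta$ off smoothly outside that region. Apply Sect. 4 conditionally on $\zeta$, with Hölder constant $1+O(h^c)$. The half-width changes by a factor $1+O(h^c)$, and $u^2$ changes by $o(1)$. ∎

Gamma densities on the line satisfy the hypotheses after a constant rescaling of $\varepsilon$, with $a$ equal to the shape parameter.

### 6.2 Tomography

For $d\ge2$, the Radon transform satisfies $\|\mathscr Rf\|_2=\mathrm{const}\cdot\|f\|_{-(d-1)/2}$, by the projection-slice theorem (Natterer 1986, Chap. II). So observing $\mathscr Rf$ in white noise on $S^{d-1}\times\mathbb R$ is equivalent to (3.1) with $a=(d-1)/2$, after rescaling $\varepsilon$. Proposition 5.4 applies to every affine function of these data, since its proof uses only regression on the $X_j$.

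Under our standing assumptions, linear reconstruction thus gives second-order minimax bands exactly when $d$ is odd. For Lipschitz images in the plane, $N=\frac85\log\varepsilon^{-1}$ and
$$u_L^2=N-\tfrac95\log N+O(1),\qquad u_*^2=N-\tfrac{23}{10}\log N+O(\log\log N).$$

## 7 Discussion

### 7.1 Comparison with earlier work

The calibration of noise levels and the use of the optimal recovery kernel are from Donoho (1994a). The hypercube method is from Korostelev (1993). Later exact results cover densities (Korostelev and Nussbaum 1999), anisotropic classes (Bertin 2004) and random designs (Gaïffas 2007). They concern the leading constant under direct observation, where the kernel and the least favorable function are proportional. With indirect data these two functions are different, and the contrast between their supports produces Theorems B and C.

Sacks and Strawderman (1982) showed that nonlinear rules can improve on linear minimax rules at a single point, under squared error. The present effect instead involves many points at once. The square-root weights of Sect. 4.4 are related to a known feature of Gaussian decision problems at low noise: the Bayes error is governed by geometric means of prior weights over nearest pairs (Alvarado et al. 2014).

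The local estimate in Lemma 4.1 and the second moment argument in Lemma 5.2 are standard devices from the theory of Gaussian extremes; see Piterbarg (1996).

### 7.2 Directions for improvement

*7.2.1 Sharper expansions.* When neither $\beta$ nor $a$ is an integer, we only bracket the second coefficient, and our $\kappa_0$ is not intended to be sharp. For $\beta=1$, we do not know whether the remainder in Theorem C can be reduced to $O(1)$.

*7.2.2 Integral smoothness.* The cases $\beta=2,3,\dots$ are not covered. The main obstacle is Lemma 2.4, whose proof for $\beta>1$ uses strict concavity of $s\mapsto s^\alpha$.

*7.2.3 Boundaries.* We have assumed data on all of $\mathbb R^d$. If data are confined to the cube, its faces need a separate analysis.

## Appendix: proof of Proposition 2.3

We use a local energy inequality and an iteration of De Giorgi type. Compare Bernis (1984) for energy proofs of compact support in local equations.

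We need two standard facts, for functions supported in a ball of radius $2$ and for $s>2a$. The operator $\Lambda$ maps $\mathscr C^s$ boundedly into $\mathscr C^{s-2a}$. For a smooth cutoff $\chi$, the commutator $[\Lambda,\chi]$ maps $\mathscr C^s$ into $\mathscr C^{s-2a+1}$, with norm bounded by a fixed $C^n$-norm of $\chi$. Both follow from the calculus of pseudodifferential operators (Stein 1993, Chap. VI), because the low-frequency part of $\Lambda$ is convolution with a smooth function having bounded derivatives.

Discard the $\Pi$-null set on which $\ell_z(g)\ne1$. Fix $x_0$ with $|x_0|$ large, and let $B_j$ be the closed ball of radius $1+2^{-j}$ about $x_0$. Choose smooth $\zeta_j$ supported in $B_j$, equal to one on $B_{j+1}$, with $0\le\zeta_j\le1$ and with $n$-th derivatives $O(2^{nj})$. Let $Z_j$ be the set of $z$ having an endpoint in $B_j$, and put $M_j=\Pi(Z_j)$.

Since $\Pi$ is finite, $M_0\to0$ as $|x_0|\to\infty$. It suffices to show that $M_j\to0$ as $j\to\infty$, for all sufficiently large $|x_0|$. Below, constants do not depend on $j$ or $x_0$.

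*Step 1: $\psi$ is small where $\Pi$ is small.* For smooth $w$, (2.2) gives
$$|\langle\zeta_j\psi,w\rangle|\le A^{j+1}M_j\|w\|_{C^{m+1}}.$$
Also $\|\zeta_j\psi\|_{\mathscr C^{\beta+2a}}\le A^{j+1}$. The Littlewood–Paley block of $\zeta_j\psi$ at frequency $2^n$ is therefore bounded by
$$A^{j+1}\min\big(M_j2^{n(d+m+1)},\,2^{-n(\beta+2a)}\big).$$
Consequently, for some $\vartheta>0$,
$$\|\zeta_j\psi\|_{\mathscr C^{\beta+2a-\alpha/2}}\le A^{j+1}M_j^\vartheta. \tag{A.1}$$

*Step 2: near and far parts of $g$.* At stage $j$, put $\chi=\zeta_{j+3}$ and
$$g^{\rm near}=\lambda\Lambda(\zeta_j\psi),\qquad g^{\rm far}=g-g^{\rm near},\qquad v=\lambda\chi\,[\Lambda,\chi](\zeta_j\psi).$$
The mapping properties and (A.1) give
$$\|g^{\rm near}\|_{C^m}+\|v\|_{C^{m+1}}\le A^{j+1}M_j^\vartheta. \tag{A.2}$$

Write $1-\zeta_j=(1-\zeta_0)+\sum_{i<j}(\zeta_i-\zeta_{i+1})$. The first term vanishes within distance $1/4$ of $B_{j+2}$, and the $i$-th summand vanishes within distance $2^{-i-3}$ of it. Using the kernel of $\Lambda$ off the diagonal, together with (A.1) and $\psi\in L^2$, we get
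$$\|g^{\rm far}\|_{C^{m+1}(B_{j+2})}\le o(1)+\sum_{i\le j}A^{i+1}M_i^\vartheta. \tag{A.3}$$
Here $o(1)$ refers to $|x_0|\to\infty$ and is uniform in $j$.

*Step 3: the energy inequality.* Suppose that, for every $z\in Z_{j+3}$,
$$\text{both endpoints lie in }B_{j+2},\qquad\text{and}\qquad|\ell_z(g^{\rm far})|\le\tfrac12. \tag{A.4}$$
Then $\ell_z(g^{\rm near})\ge\frac12$ on $Z_{j+3}$. By (A.2), the endpoints of these $z$ satisfy
$$|x-y|^\alpha\le A^{j+1}M_j^\vartheta, \tag{A.5}$$
which is trivial when $\beta=1$.

Apply (2.2) to
$$w=\lambda\chi\Lambda(\chi\psi)=\chi^2g^{\rm near}+v .$$
Since $w(0)=0$, we have
$$\int\ell_z(w)\,d\Pi=-\lambda\|\chi\psi\|_a^2\le0 .$$
Off $Z_{j+3}$ the integrand vanishes. On $Z_{j+3}$, Leibniz's rule and (A.2) give
$$\ell_z(w)\ge\tfrac12\max\{\chi^2(x),\chi^2(y)\}-A^{j+1}M_j^\vartheta .$$
The maximum equals one on $Z_{j+4}$. Hence
$$M_{j+4}\le A^{j+1}M_j^{1+\vartheta}. \tag{A.6}$$

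*Step 4: iteration.* Fix one $A\ge1$ valid in (A.3), (A.5) and (A.6), and choose $H$ with $H^\vartheta\ge2A$. For large $|x_0|$, we prove by induction on $j$ that the first part of (A.4) holds at stage $j$ and that
$$M_i\le M_0H^{3-i}\qquad\text{for }i\le j+3 .$$

At $j=0$ the bounds on $M_i$ are trivial, and so is the endpoint condition if $\beta=1$. For other $\beta$, the equality $\ell_z(g)=1$ gives $|x-y|^\alpha\le|D^mg(x)|+|D^mg(y)|$. So $|x-y|$ is bounded, and both endpoints go to infinity with $x_0$. As $D^mg$ vanishes at infinity, $|x-y|\le1/8$ for large $|x_0|$, as required.

Assume the assertion at stage $j$. Then
$$A^{i+1}M_i^\vartheta\le AH^{3\vartheta}M_0^\vartheta\,2^{-i},\qquad i\le j,$$
and the factor $AH^{3\vartheta}M_0^\vartheta$ is as small as we please. By (A.3), the second part of (A.4) holds. By (A.5), $|x-y|\le2^{-j-4}$ on $Z_{j+3}$, which gives the endpoint condition at stage $j+1$. By (A.6), $M_{j+4}\le H^{-4}M_j\le M_0H^{-1-j}$. This completes the induction.

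Thus $\Pi$ gives no mass to endpoints within distance $1$ of $x_0$, for all sufficiently large $|x_0|$. By (2.2), $\psi$ vanishes there too. ∎
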